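\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{mixturetheorem}{Mixture-space theorem}

\newcommand{\Lor}{\mathcal{L}}

\title{A Short Proof for Lorenz-Area Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of a theorem proposed by Aaberge and proved by Wei: a nontrivial complete preorder on Lorenz curves that is continuous in the uniform topology, respects weak Lorenz dominance, and satisfies primal and dual mixture independence is the Gini ordering. After one application of the Herstein--Milnor theorem, the argument is elementary and turns on curves with at most two kinks. It uses dual independence only for equal-weight mixtures with the equality curve, and dominance only to determine a sign.
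\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction and the main theorem}

This paper concerns the axiomatic basis of the Gini coefficient. Two Lorenz curves can be averaged vertically, by mixing the income shares held at each population share, or horizontally, by mixing the population shares that hold each income share. Each kind of average has its own independence axiom, and either axiom alone is compatible with many inequality orderings. In the presence of the usual order, continuity, dominance and nontriviality requirements, the two together leave only the ordering by area.

Axiomatic work on inequality may take income distributions as its objects, as in Weymark's study of generalized Gini indices \cite{weymark}, or it may order Lorenz curves directly. The second approach is that of Aaberge \cite{aaberge}, who introduced the two independence axioms for Lorenz curves, in parallel with expected utility and Yaari's dual theory \cite{yaari}, and stated the characterization. His argument passes through an integral representation for each axiom separately. Wei \cite{wei-measure} gave counterexamples to these intermediate representations and recovered the characterization under an extra regularity axiom.

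Wei \cite{wei} then proved the theorem without that axiom. This is the only complete proof at full strength that we know of, and it takes about thirty pages. It constructs two affine representatives and extends them to linear functionals on a space of smooth functions. A second-order expansion of inversion, with a \(C^1\) remainder estimate, leads to a bilinear identity, whose solutions are classified by means of multiplicative functionals.

The proof below needs one affine representative and no differentiation. Its main observation is that, among two-kink curves of a given width, indifferent curves have their kinks on a straight line. Applying this to two widths reduces the classification to counting the poles of a rational function.

Several features are taken from \cite{wei}: we measure the loss of value relative to the equality curve, we compare curves near equality that have the same loss, and we end by excluding two endpoint-slope alternatives through continuity. Our two kinks also play a part similar to that of the two disjoint bumps with which \cite[Section~2]{wei} treats smooth weights. No result of \cite{aaberge,wei-measure,wei} is assumed.

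Section~\ref{sec:obstruction} introduces the test curves and explains why one kink is not enough. Sections~\ref{sec:proof} and~\ref{sec:classification} contain the proof.

\subsection{Domain, axioms, and the main theorem}

\begin{definition}[Lorenz domain]
Let \(\Lor\) be the set of continuous, nondecreasing, convex functions \(L\) on \([0,1]\) with \(L(0)=0\) and \(L(1)=1\), carrying the uniform topology. Let \(\Lor^\uparrow\) consist of its strictly increasing members. Put
\[
E(x):=x,\qquad A(L):=\int_0^1L(x)\,dx,\qquad J(L):=1-2A(L).
\]
\end{definition}

\begin{definition}[The two mixtures]
Let \(\lambda\in[0,1]\). The primal mixture of \(L,M\in\Lor\) is \(\lambda L+(1-\lambda)M\). The dual mixture of \(L,M\in\Lor^\uparrow\) is
\[
L\oplus_\lambda M:=\bigl(\lambda L^{-1}+(1-\lambda)M^{-1}\bigr)^{-1}.
\]
It lies in \(\Lor^\uparrow\), because inversion exchanges the convex and the concave increasing bijections of \([0,1]\).
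\end{definition}

The following are the axioms of \cite{wei} for a relation \(\succsim\) on \(\Lor\), with symmetric part \(\sim\) and asymmetric part \(\succ\).

\begin{axiom}[Complete preorder]\label{ax:order}
The relation \(\succsim\) is complete and transitive.
\end{axiom}

\begin{axiom}[Primal mixture independence]\label{ax:primal}
If \(L,M,N\in\Lor\) and \(0<\lambda<1\), then \(L\succsim M\) holds exactly when \(\lambda L+(1-\lambda)N\succsim\lambda M+(1-\lambda)N\).
\end{axiom}

\begin{axiom}[Continuity]\label{ax:continuity}
The set \(\{(L,M):L\succsim M\}\) is closed in \(\Lor\times\Lor\).
\end{axiom}

\begin{axiom}[Weak Lorenz dominance]\label{ax:dominance}
If \(L,M\in\Lor\) and \(L\ge M\) pointwise, then \(L\succsim M\).
\end{axiom}

\begin{axiom}[Nontriviality]\label{ax:nontrivial}
Some pair of curves in \(\Lor^\uparrow\), and hence in \(\Lor\), satisfies \(L\succ M\).
\end{axiom}

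\begin{axiom}[Dual mixture independence]\label{ax:dual}
If \(L,M,N\in\Lor^\uparrow\) and \(0<\lambda<1\), then \(L\succsim M\) holds exactly when \(L\oplus_\lambda N\succsim M\oplus_\lambda N\).
\end{axiom}

\begin{theorem}[{Lorenz-area rigidity; Wei \cite[Theorem~1]{wei}}]\label{thm:main}
If \(\succsim\) satisfies Axioms~\ref{ax:order}--\ref{ax:dual}, then
\[
L\succsim M\iff A(L)\ge A(M)\iff J(L)\le J(M)\qquad(L,M\in\Lor).
\]
Thus \(c_0+c_1A\) represents \(\succsim\) for any \(c_0\in\mathbb R\) and \(c_1>0\).
\end{theorem}

We use only the following consequence of Axiom~\ref{ax:dual}:
\begin{equation}\label{eq:H}
L\sim M\quad\Longrightarrow\quad L\oplus_{1/2}E\sim M\oplus_{1/2}E\qquad(L,M\in\Lor^\uparrow).\tag{H}
\end{equation}
The argument therefore proves a stronger statement, from which Theorem~\ref{thm:main} follows by fixing a sign.

\begin{theorem}[Rigidity without dominance]\label{thm:strong}
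If \(\succsim\) satisfies Axioms~\ref{ax:order}--\ref{ax:continuity} and \eqref{eq:H}, then there is \(\kappa\in\mathbb R\) such that
\[
L\succsim M\iff\kappa J(L)\le\kappa J(M)\qquad(L,M\in\Lor).
\]
That is, \(\succsim\) is the area order, its reverse, or total indifference.
\end{theorem}

\section{Two-kink obstruction}\label{sec:obstruction}

\subsection{Test curves and their dual mixtures}

For \(0<d\le a\le b<1\), let \(L_{a,b,d}\) be the polygonal curve with vertices
\[
(0,0),\qquad(a,a-d),\qquad(b,b-d),\qquad(1,1).
\]
We call \(b-a\) its \emph{width} and \(d=\|E-L_{a,b,d}\|_\infty\) its \emph{depth}. Its successive slopes are \(1-d/a\), \(1\) and \(1+d/(1-b)\), the middle piece being absent when \(a=b\). Hence it belongs to \(\Lor\), and to \(\Lor^\uparrow\) when \(d<a\).

The graph of \(L\oplus_{1/2}E\) is the image of the graph of \(L\) under the linear map \((x,y)\mapsto(\frac{x+y}2,y)\). This map fixes \((0,0)\) and \((1,1)\), and sends \((x,x-2d)\) to \((x-d,x-2d)\). Therefore
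\begin{equation}\label{eq:halving}
L_{a,b,2d}\oplus_{1/2}E=L_{a-d,\,b-d,\,d}\qquad(0<2d<a\le b<1).
\end{equation}
The mixture halves the depth, keeps the width, and moves the kinks to the left.

\subsection{A weight that passes the one-kink test}

This subsection is motivation and is not used in the proof. Rank curves by smaller values of
\[
D_*(L):=\int_0^1\frac{4\,(u-L(u))}{(1+u)^3}\,du.
\]
The weight \(4/(1+u)^3\) is positive and bounded, so Axioms~\ref{ax:order}--\ref{ax:nontrivial} hold. It equals \(-\varphi''\) for \(\varphi(u)=u(1-u)/(1+u)\), and integration by parts gives
\[
D_*(L_{a,b,d})=d\left(\frac{1-a}{1+a}+\frac b{1+b}\right).
\]
By \eqref{eq:halving}, a strictly increasing one-kink curve of value \(t\) is sent to one of value \(t/(2-t)\), wherever its kink lies. Such curves therefore never violate \eqref{eq:H}. A second kink exposes the failure: the curves \(L_{1/2,\,1/2,\,11/30}\) and \(L_{1/2,\,2/3,\,1/3}\) both have value \(11/45\), while their images have values \(11/79\) and \(5/36\).

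The proof follows the same course. Curves of width \(0\) leave only the area order and a one-parameter family of candidates like this one. Curves of width \(1/2\) eliminate all but two members of that family, and continuity eliminates those two.

\section{Proof of the main theorem: affine representation and straight indifference lines}\label{sec:proof}

Throughout Sections~\ref{sec:proof} and~\ref{sec:classification}, assume Axioms~\ref{ax:order}--\ref{ax:continuity} and \eqref{eq:H}.

\subsection{Affine-representation setup}

We quote one classical result, which is also the starting point of \cite{wei}.

\begin{mixturetheorem}[{Herstein and Milnor \cite[Theorem~8]{hm}}]
Let \(\succsim\) be a complete transitive relation on a convex set \(X\). Suppose that for all \(x,y,z\in X\) the sets
\[
\{\lambda\in[0,1]:\lambda x+(1-\lambda)y\succsim z\},\qquad
\{\lambda\in[0,1]:z\succsim\lambda x+(1-\lambda)y\}
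\]
are closed, and that \(x\sim y\) implies \(\frac12x+\frac12z\sim\frac12y+\frac12z\). Then there is an affine function \(U:X\to\mathbb R\) with \(x\succsim y\iff U(x)\ge U(y)\).
\end{mixturetheorem}

Here \emph{affine} means preserving convex combinations. Axioms~\ref{ax:order}--\ref{ax:continuity} give the hypotheses for \(X=\Lor\). Put \(D:=U(E)-U\). Then \(D\) is affine, \(D(E)=0\), and
\begin{equation}\label{eq:represent}
L\succsim M\iff D(L)\le D(M).
\end{equation}
The function \(D\) is also continuous. Indeed, its range is an interval, so each set \(\{D\le c\}\) or \(\{D\ge c\}\) is empty, all of \(\Lor\), or of the form \(\{L:L\succsim M\}\) or \(\{L:M\succsim L\}\). All of these are closed by Axiom~\ref{ax:continuity}.

\subsection{Reduction to a function of one variable}

For \(0<a<1\), define
\[
H_a(x):=\frac{\max\{x-a,0\}}{1-a},\qquad f(a):=\frac{D(H_a)}a.
\]
Then \(H_a\in\Lor\) and \(J(H_a)=a\). Since \(a\mapsto H_a\) is continuous in the uniform norm, \(f\) is continuous on \((0,1)\).

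\begin{lemma}[Values on polygons]\label{lem:polygons}
For \(0<d\le a\le b<1\),
\begin{equation}\label{eq:value}
D(L_{a,b,d})=d\,\bigl[(1-a)f(a)+bf(b)\bigr].
\end{equation}
If \(f\) is a constant \(\kappa\), then \(D=\kappa J\) on all of \(\Lor\).
\end{lemma}

\begin{proof}
We use the classical decomposition of a convex polygon into hinges. If a polygonal \(P\in\Lor\) has initial slope \(\sigma_0\) and slope jumps \(\sigma_i\) at points \(a_i\in(0,1)\), then
\[
P=\sigma_0E+\sum_i\sigma_i(1-a_i)H_{a_i}.
\]
The coefficients are nonnegative, and evaluation at \(x=1\) shows that they sum to one. Both \(D\) and \(J\) are affine and vanish at \(E\), so
\[
D(P)=\sum_i\sigma_ia_i(1-a_i)f(a_i),\qquad J(P)=\sum_i\sigma_ia_i(1-a_i).
\]
The curve \(L_{a,b,d}\) has jumps \(d/a\) at \(a\) and \(d/(1-b)\) at \(b\), which add when \(a=b\). This gives \eqref{eq:value}.

If \(f\equiv\kappa\), then \(D=\kappa J\) on polygons. Any \(L\in\Lor\) is the uniform limit of its linear interpolants at the points \(j/n\), and these belong to \(\Lor\). Continuity of \(D\) and \(J\) gives \(D(L)=\kappa J(L)\).
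\end{proof}

\subsection{Indifference lines are straight}

For a width \(w\in[0,1)\), let
\[
s_w(a):=(1-a)f(a)+(a+w)f(a+w)\qquad(0<a<1-w).
\]
Thus \(D(L_{a,a+w,d})=d\,s_w(a)\), and \(s_0=f\). Curves of width \(w\) and a common value \(v\neq0\) have depth \(v/s_w(a)\). We show that this depth is an affine function of \(a\).

\begin{proposition}[Straight indifference lines]\label{prop:lines}
For each \(w\in[0,1)\), either \(s_w\) vanishes identically, or \(s_w\) has no zero and \(1/s_w\) is affine.
\end{proposition}

\begin{proof}
Write \(s=s_w\). Apply \eqref{eq:H} to \(L_{a,a+w,2d}\) and \(L_{a',a'+w,2d'}\). By \eqref{eq:halving}, \eqref{eq:represent} and \eqref{eq:value},
\begin{equation}\label{eq:shift}
d\,s(a)=d'\,s(a')\quad\Longrightarrow\quad d\,s(a-d)=d'\,s(a'-d')
\end{equation}
whenever \(0<2d<a<1-w\) and \(0<2d'<a'<1-w\).

Suppose \(s\not\equiv0\), and let \(I\) be a maximal open interval on which \(s\ne0\). Replacing \(s\) by \(-s\) preserves \eqref{eq:shift}, so we may assume that \(\rho:=1/s\) is positive on \(I\). Fix \(x<y<z\) in \(I\). Take \(v>0\) so small that every \(a\in[x,z]\) satisfies
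\[
2v\rho(a)<a\qquad\text{and}\qquad a^-:=a-v\rho(a)\in I.
\]
With \(d=v\rho(a)\), the product \(d\,s(a)=v\) is the same for all \(a\in[x,z]\). By \eqref{eq:shift}, so is \(d\,s(a-d)=v\rho(a)/\rho(a^-)\). Hence the chord slope
\[
\frac{\rho(a)-\rho(a^-)}{a-a^-}=\frac1v\left(1-\frac{\rho(a^-)}{\rho(a)}\right)
\]
does not depend on \(a\in[x,z]\).

Start at \(z\) and repeat the step \(a\mapsto a^-\) until it leaves \([x,z]\). The steps have lengths between \(v\min_{[x,z]}\rho>0\) and \(v\max_{[x,z]}\rho\). Successive chords have equal slopes, so the points visited on the graph of \(\rho\) lie on one line. Among the visited abscissae are \(z\) and points \(x_v,y_v\in[x,z]\) within \(v\max_{[x,z]}\rho\) of \(x\) and \(y\), respectively. Letting \(v\downarrow0\) and using continuity of \(\rho\), we find that the points of the graph over \(x,y,z\) are collinear. Thus \(\rho\) is affine on \(I\).

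In particular, \(\rho\) is bounded on \(I\), so \(s\) cannot tend to zero at an endpoint of \(I\). Continuity of \(s\) and maximality of \(I\) now give \(I=(0,1-w)\).
\end{proof}

\section{Classification and Lorenz area representation}\label{sec:classification}

\subsection{Classification by two widths}

\begin{lemma}[The two endpoint alternatives]\label{lem:classification}
If \(f\) is not constant, then \(f(a)=\gamma/(a-p)\) with \(\gamma\ne0\) and \(p\in\{0,1\}\).
\end{lemma}

\begin{proof}
Proposition~\ref{prop:lines} with \(w=0\) gives \(f(a)=\gamma/(a-p)\) for some \(\gamma\ne0\) and some real \(p\notin(0,1)\). Since \(f\) has constant sign, \(s_{1/2}\) has no zero. Explicitly,
\[
\frac{s_{1/2}(a)}\gamma
=\frac{1-a}{a-p}+\frac{a+\frac12}{a+\frac12-p}
=\frac{1-p}{a-p}+\frac p{a+\frac12-p}
\qquad(0<a<\tfrac12).
\]
By Proposition~\ref{prop:lines} with \(w=\frac12\), this rational function agrees on an interval, and hence identically, with the reciprocal of an affine function. It therefore has at most one pole, so one of the numerators \(1-p\) and \(p\) is zero.
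\end{proof}

\subsection{Endpoint exclusion and the area formula}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Suppose that \(f\) is not constant, and take \(\gamma\) and \(p\in\{0,1\}\) from Lemma~\ref{lem:classification}. As \(a\to p\) within \((0,1)\), the curves \(L_{a,a,a(1-a)}\) converge uniformly to \(E\), whereas \eqref{eq:value} gives
\[
\bigl|D(L_{a,a,a(1-a)})\bigr|=|\gamma|\,\frac{a(1-a)}{|a-p|}\longrightarrow|\gamma|\ne0.
\]
This contradicts the continuity of \(D\) at \(E\). Hence \(f\) is a constant \(\kappa\). Lemma~\ref{lem:polygons} gives \(D=\kappa J\), and \eqref{eq:represent} is then the assertion.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Axiom~\ref{ax:dual} implies \eqref{eq:H}, so Theorem~\ref{thm:strong} applies. Axiom~\ref{ax:dominance} gives \(E\succsim H_{1/2}\), that is, \(0\le\kappa/2\). Axiom~\ref{ax:nontrivial} gives \(\kappa\ne0\). Therefore \(\kappa>0\), and for all \(L,M\in\Lor\),
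\[
L\succsim M\iff J(L)\le J(M)\iff A(L)\ge A(M).\qedhere
\]
\end{proof}

\end{document}
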